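# MatchKD: Federated Ensemble Distillation with Minimax-Optimal Generalization Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble distillation trains a global model on the predictions that federated clients make on unlabeled public data. The generalization bound of PerAda (Xie et al., 2024) for this procedure contains a client heterogeneity term that persists at every sample size. Later work removes the term by assuming exact client density ratios. We remove it using samples alone, and we determine what its removal costs.

In our one-round method, MatchKD, each client weights and labels public inputs so that they reproduce its own empirical risk. Consider $M$ arbitrarily heterogeneous clients with $n$ examples each, $N$ public inputs drawn from $\mu_{\rm aux}$, and a class of VC dimension $d$. On the client mixture $\mu$, the distilled model has expected excess risk

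$$O\Big(\sqrt{d/n}+\sqrt{Md/N}+\mathbb{TV}(\mu^X,\mu_{\rm aux})\Big).$$

We prove that all three terms are optimal up to universal constants, in the worst case over classes. The lower bound allows any number of rounds, any output predictor, and $2^{d/100}$ bits of communication. Our upper bound extends to arbitrary targets and soft multiclass models, where it reduces the dependence on the number of classes from $k^{3/2}$ to $\sqrt k$.

## 1. Introduction

In federated learning (FL), clients with different data distributions train a model together while keeping their examples. Ensemble distillation [2] lets the server fit a student $g$ to the averaged outputs of local models $h_1,\dots,h_M$ on public inputs. The main theorem of Xie et al. [1, Theorem 1] bounds the student's error on a target distribution $\mu$ by

$$\frac1M\sum_{m=1}^M\Big(2\,\mathrm{ERR}(\mathbb D_m,h_m)+\hat d_{\mathcal H\Delta\mathcal H}(\mathbb D_m,\mathbb D)+\lambda_m\Big)+2\Phi+4\,\mathbb{TV}(\mu^X,\mu_{\rm aux})+O(k^{3/2}\,\mathrm{Rad})\tag{1}$$

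plus further sampling terms. Here $\mathrm{ERR}$ is the local empirical risk and $\Phi$ is the $\ell_1$ distance between student and ensemble on the public data. The term $\lambda_m$ is the best joint risk on client $m$ and the target, and $\mathrm{Rad}$ collects per-class Rademacher complexities.

The divergence $\hat d_{\mathcal H\Delta\mathcal H}$ compares each client separately with a target sample $\mathbb D$. It can make (1) vacuous even when the target is exactly the mixture of the clients and data are unlimited. FedGO [5] avoids this term by weighting the teachers with exact density ratios, but its guarantee does not account for learning those ratios. This leaves open what is achievable from finite samples.

**Our Approach.** A student does not need accurate densities. It only needs a weighted public set on which every candidate model has approximately the right risk. Each client can build such a set from its own data. We show that $N$ public inputs are then worth $N/\kappa$ labeled examples to a client whose density ratio to the public distribution has second moment $\kappa$. We also show that, in the worst case, no protocol with subexponential communication gets more from them.

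Our contributions are as follows.

- **Generalization.** We prove a bound that holds simultaneously for all students and needs no density information (Theorem 1). It yields a version of (1) for arbitrary local models (Corollary 1). For a mixture target covered by the public distribution, the excess risk vanishes under any heterogeneity (Corollary 2).
- **Faster rates.** A variant improves the rate when the best model has small error (Theorem 2).
- **Optimality.** We prove a matching lower bound (Theorem 3), which gives the minimax rate (Corollary 3). Even with public data drawn from the target itself, excess risk $\epsilon$ can require $\Omega(Md/\epsilon^2)$ public inputs.

## 2. Related Work

**Generalization of Ensemble Distillation.** Bounds for fixed client weights [1, 2, 3] rely on domain adaptation [21] and pay a divergence for each client. The distillation step in [1] builds on Hsu et al. [4], where the factor $k^{3/2}$ also appears. More recent analyses treat quantized logits with identically distributed clients [9], or personalized pseudo-labeling with density ratios bounded in both directions [10].

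**Input-Dependent Client Weights.** Distribution-weighted ensembles are due to Mansour et al. [6], and they motivate FedAUX [8] and FedGO [5]. FedGO is the closest result without a heterogeneity term, and it assumes optimal discriminators. Cortes et al. [7] give finite-sample bounds through a fitted model of the domain probabilities. We use no such model.

**Reweighting Public Data.** Our client objective is a form of discrepancy minimization [11]. It is essentially the *best mixture error* of Liu et al. [12] from private query release, with the small synthetic datasets of [13]. Liu et al. bound this error for finite query classes and bounded density ratios. In that special case, an upper bound of our type can be assembled from their proposition. Theorem 1 covers arbitrary classes, unbounded ratios and clients that the public distribution does not cover. The role of the second moment in importance weighting is known from [14].

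**Communication Lower Bounds.** Hiding one biased coordinate is a standard source of hardness [15, 16, 17], and our $\sqrt{d/n}$ lower bound follows that idea. Kane et al. [18] study a different model, in which examples are units of communication. Our main addition is the lower bound on the *public sample size*, which to our knowledge is new. Its proof combines the Z-lemma and chaining argument of Bar-Yossef et al. [19] with a change of measure on the public sample. We enforce covariate shift with a hidden random partition, in the spirit of [20].

## 3. Preliminaries and Challenges

Client $m\in[M]$ holds $n$ i.i.d. examples $\mathbb D_m$ from a distribution $\mu_m$ on $\mathcal X\times[k]$, with empirical measure $\hat\mu_m$. All parties see $\mathbb D_{\rm aux}=(x_1,\dots,x_N)$, drawn i.i.d. from $\mu_{\rm aux}$. All datasets are independent. We write $\bar\mu=\frac1M\sum_m\mu_m$, and $P^X$ for the input marginal of $P$.

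A model $g\in\mathcal G$ maps inputs to probability vectors over $[k]$. Fix a loss $\ell_g(x,y)=\ell(g(x),y)\in[0,1]$. The loss in [1] is the *soft loss* $1-g(x)_y$. Define

$$L_P(g)=\int\ell_g\,dP,\qquad \|P-Q\|_{\mathcal G}=\sup_{g\in\mathcal G}|L_P(g)-L_Q(g)|,\qquad \mathrm{OPT}=\inf_{g\in\mathcal G}L_\mu(g).$$

For a function class $\mathcal F$ and independent uniform signs $\zeta_i$, let

$$\mathfrak R_s(\mathcal F)=\sup_{z_1,\dots,z_s}\mathbb E\sup_{f\in\mathcal F}\frac1s\sum_{i=1}^s\zeta_if(z_i),\qquad \mathfrak R_s=\mathfrak R_s(\{\ell_g:g\in\mathcal G\}).$$

This worst-case form is also the one in the contraction inequality [22] invoked by [1]. For binary classes of VC dimension $d$, we have $\mathfrak R_s=O(\sqrt{d/s})$ [24, Section 3].

The *coverage* of a distribution $q$ on $\mathcal X\times[k]$ is

$$\kappa(q)=\int\Big(\frac{dq^X}{d\mu_{\rm aux}}\Big)^2d\mu_{\rm aux}\ \ge 1,$$

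with $\kappa(q)=\infty$ if the density does not exist. We assume that suprema are measurable and that the stated minimizers exist. The letter $C$ denotes a universal constant whose value may change.

There are two challenges.

**(1) Uniform averaging can fail.** Let client $m$ hold only the point $m\in[M]$, with label 1. Let $h_m$ predict label 1 at $m$ and label 2 elsewhere. Every local model is perfect, yet for $M\ge3$ their average misclassifies every point. Removing the heterogeneity term from (1) therefore requires a different ensemble.

**(2) Densities are unavailable.** Limiting the complexity of $\mathcal G$ places no restriction on the complexity of the client density ratios.

## 4. Method

**Client and Global Objectives.** Let $\mathcal V$ be the set of empirical measures of lists of between $1$ and $n$ pairs $(x_i,y)$, with $i\in[N]$ and $y\in[k]$. Repetitions are allowed. Such a list takes at most $n\lceil\log_2(kN+1)\rceil$ bits, whatever the input dimension.

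> **Algorithm 1: MatchKD**
>
> 1. Each client $m$ computes and uploads
> $$\nu_m\in\arg\min_{\nu'\in\mathcal V}\|\nu'-\hat\mu_m\|_{\mathcal G}.\tag{Client Obj}$$
> 2. The server sets $\nu=\frac1M\sum_m\nu_m$ and returns
> $$\hat g\in\arg\min_{g\in\mathcal G}L_\nu(g).\tag{Global Obj}$$

**Interpretation as Distillation.** Write $\nu_m(i,y)=w_m(i)\,t_m(i)_y$, where $w_m(i)$ is a weight and $t_m(i)$ is a soft label. With $w=\frac1M\sum_mw_m$, the ensemble teacher is $t(i)=\sum_mw_m(i)t_m(i)/(Mw(i))$. Points of zero weight are ignored. For bounded cross-entropy rescaled to $[0,1]$, the server minimizes exactly the weighted distillation loss $\sum_iw(i)\,\mathrm{KL}(t(i)\,\|\,g(x_i))$.

## 5. Generalization Bounds of MatchKD

We ask how accurately the distillation objective tracks the target risk. Proofs are in Appendix A.

**Global Model.** The bound compares each client with a surrogate distribution $q_m$ that the public data cover. The algorithm never uses the surrogates, so they may be chosen to optimize the bound.

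**Theorem 1 (Generalization bound of the global model).** *Fix $\delta\in(0,1)$ and any distributions $q_1,\dots,q_M$ with $\kappa(q_m)\le N$. Put $s_m=\min\{n,\lfloor N/\kappa(q_m)\rfloor\}$ and*

$$\varepsilon_m=\|q_m-\mu_m\|_{\mathcal G}+C\Big(\mathfrak R_{s_m}+\sqrt{\tfrac{\log(6M/\delta)}{s_m}}\Big),\qquad\bar\varepsilon=\frac1M\sum_m\varepsilon_m .$$

*With probability at least $1-\delta$,*

$$\|\nu_m-\hat\mu_m\|_{\mathcal G}+\|\hat\mu_m-\mu_m\|_{\mathcal G}\le\varepsilon_m\qquad\text{for all }m.\tag{2}$$

*On this event, for every target $\mu$ and every $g\in\mathcal G$, with $\Gamma=\|\bar\mu-\mu\|_{\mathcal G}$,*

$$|L_\mu(g)-L_\nu(g)|\le\Gamma+\bar\varepsilon,\qquad L_\mu(\hat g)\le\mathrm{OPT}+2\Gamma+2\bar\varepsilon.\tag{3}$$

*The last inequality also holds for $\mathbb EL_\mu(\hat g)$ with the logarithm replaced by $1$. For the soft loss, writing $\mathcal G|_j=\{x\mapsto g(x)_j\}$,*

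$$\mathfrak R_s\le3\sqrt{2k}\,\max_j\mathfrak R_s(\mathcal G|_j).\tag{4}$$

One can also keep the locally trained models and change only their weights. Define

$$h_w(i)=\frac{\sum_mw_m(i)h_m(x_i)}{Mw(i)},\qquad\Phi_w(g)=\sum_iw(i)\,\|g(x_i)-h_w(i)\|_1 .$$

**Corollary 1 (Arbitrary local models).** *Use the soft loss, so that $\mathrm{ERR}(\mathbb D_m,h_m)=L_{\hat\mu_m}(h_m)$. On the event (2), all $h_1,\dots,h_M,g\in\mathcal G$ satisfy*

$$\Pr_\mu\Big[\arg\max_{y'}g(x)_{y'}\ne y\Big]\le2L_\mu(g)\le\frac2M\sum_m\mathrm{ERR}(\mathbb D_m,h_m)+\Phi_w(g)+4\inf_{\mathcal G}L_{\bar\mu}+2\Gamma+8\bar\varepsilon .$$

Because this holds for all models at once, it applies in every round of an iterative method.

**Corollary 2 (Vanishing excess risk).** *Suppose that $\mu=\bar\mu$ and $\mathfrak R_s\le C\sqrt{d/s}$ for all $s$, where $d\ge1$. Let $\bar\kappa=\frac1M\sum_m\kappa(\mu_m)$. Then*

$$\mathbb EL_\mu(\hat g)-\mathrm{OPT}\le C\sqrt{\frac dn}+C\min\Big\{\sqrt{\frac{\bar\kappa d}N},\ \sqrt{\frac{Md}N}+\mathbb{TV}(\mu^X,\mu_{\rm aux})\Big\}.$$

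**Remark 1.** We compare these results with (1).

1. **Client heterogeneity.** The quantity $\Gamma$ compares the target with the mixture of the clients, and it is zero for the usual FL target. If also $\mu_{\rm aux}=\mu^X$, heterogeneity enters only through $\bar\kappa\le M$, which multiplies a vanishing term.
2. **Arbitrary targets.** Give every $q_m$ the input marginal $\mu_{\rm aux}$ and the conditional label law of $\mu$. Then $\kappa(q_m)=1$, and the nonvanishing part of the excess risk in (3) is at most
$$\frac4M\sum_m\|\mu_m-\mu\|_{\mathcal G}+2\,\mathbb{TV}(\mu^X,\mu_{\rm aux}).$$
For binary classifiers, $\|\mu_m-\mu\|_{\mathcal G}\le\frac12d_{\mathcal G\Delta\mathcal G}(\mu_m,\mu)+\lambda_m$ by [21], and $\mathrm{OPT}\le\lambda_m$. This choice thus recovers the population terms of (1) up to a constant factor, without $\mathrm{ERR}$ or $\Phi$.
3. **Number of classes.** Inequality (4) replaces $k^{3/2}$ by $\sqrt k$, with no logarithmic factor.

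A change of metric in the client objective gives faster rates when $\mathrm{OPT}$ is small.

**Theorem 2 (Small-error bound).** *Let the loss class be $\{0,1\}$-valued with VC dimension $d$. Suppose that $\mu=\bar\mu$, that $\mu_m^X\le\rho\mu_{\rm aux}$ for all $m$, and that $s=\min\{n,\lfloor N/(2\rho)\rfloor\}\ge1$. Replace the distance in (Client Obj) by*

$$\mathrm{dist}(P,Q)=\sup_{g\in\mathcal G}\Big|\sqrt{L_P(g)}-\sqrt{L_Q(g)}\Big|.$$

*Then, with probability at least $1-\delta$,*

$$L_\mu(\hat g)\le\big(\sqrt{\mathrm{OPT}}+12\sqrt\tau\big)^2,\qquad\tau=\frac{d\log(2s+1)+\log(20M/\delta)}s .$$

**Personalized Models.** On the event (2), the triangle inequality gives

$$\Big|\sum_m\alpha_mL_{\mu_m}(g)-\sum_m\alpha_mL_{\nu_m}(g)\Big|\le\sum_m\alpha_m\varepsilon_m$$

for every $g\in\mathcal G$ and every probability vector $\alpha$. The uploads therefore certify any personalized model in $\mathcal G$, both on its own client and on every test-time mixture of clients. Unlike [1, Theorem 2], this needs no sample from the target.

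## 6. Optimality Guarantees of MatchKD

We now ask whether more rounds, longer messages or a richer predictor could improve Corollary 2.

In a *$B$-bit protocol*, all parties see $\mathbb D_{\rm aux}$ and may use shared and private randomness. Clients write at most $B$ bits in total on a shared board. The next speaker and the stopping time are determined by the board, the public data and the shared randomness. The server then outputs any predictor $f$, not necessarily in $\mathcal G$. We use the soft loss, which equals the 0–1 loss for deterministic classifiers. An instance has *covariate shift* if all clients share one conditional law of $y$ given $x$.

**Theorem 3 (Lower bound).** *For every integer $d\ge500$ there is a class $\mathcal G$ of binary classifiers with VC dimension $d$ that has the following property. Let $M,n,B\le2^{d/100}$, with $M$ even, and let $J$ divide $M/2$. Let $N\ge1$, $p\in(0,1]$ and $\beta\in[0,1]$, and put $s=\min\{n,\beta N/(2J)\}$. For every $B$-bit protocol there is a covariate-shift instance with*

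$$\mu=\bar\mu,\qquad\mathrm{OPT}\le p/2,\qquad\mathbb{TV}(\mu^X,\mu_{\rm aux})=(1-\beta)p,\qquad\beta\mu_m^X\le2J\mu_{\rm aux}\ \text{ for all }m,$$

*on which*

$$\mathbb EL_\mu(f)-\mathrm{OPT}\ge\frac1{64}\min\Big\{p,\sqrt{\frac{pd}s}\Big\}.$$

*For $s=0$ the minimum is read as $p$.*

**Corollary 3 (Minimax rates).** *Let $d\ge500$, let $M$ be even, and let $Mn\lceil\log_2(2N+1)\rceil\le B\le2^{d/100}$. Consider the minimax expected excess risk of $B$-bit protocols on $\mu=\bar\mu$, in the worst case over classes of VC dimension $d$.*

*(a) Over instances with $\bar\kappa\le\kappa$, where $\kappa\ge2$, it is*
$$\Theta\Big(\min\Big\{1,\ \sqrt{d/n}+\sqrt{\kappa d/N}\Big\}\Big).$$

*(b) Over instances with $\mathbb{TV}(\mu^X,\mu_{\rm aux})\le\eta$, where $\eta\in[0,1]$, it is*
$$\Theta\Big(\min\Big\{1,\ \sqrt{d/n}+\sqrt{Md/N}+\eta\Big\}\Big).$$

*MatchKD attains both rates in one round, without knowing $\kappa$ or $\eta$.*

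**Remark 2.**

1. **Public data.** The factor $M$ is necessary even when $\mu_{\rm aux}=\mu^X$. For $n\ge d$, reaching the rate $\sqrt{d/n}$ that exact density ratios would provide takes $N=\Omega(Mn)$ public inputs.
2. **Small error.** Take $J=1$ and $\beta=2/\rho$ with $\rho\ge2$. Theorem 3 then matches the rate of Theorem 2 up to logarithms over instances with $\mathrm{OPT}\le p/2$, whenever $p\ge d/s$. We make no optimality claim for smaller $p$.
3. **Scope.** The hard inputs have $2^d$ coordinates, so the budget does not allow raw examples to be uploaded. Particular classes, or protocols that upload raw data, can have better rates.

## 7. Conclusion

The heterogeneity term in the ensemble distillation bound can be removed from finite samples. Its exact worst-case price is a factor $M$ in the number of public inputs, and one round suffices. These results are statistical. Clients must be able to read the public inputs, and we claim neither a polynomial-time solver for the client objective nor differential privacy of the uploads.

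---

# Appendix

Appendix A proves the results of Section 5. Appendix B proves those of Section 6.

## A. Generalization Analysis

### A.1 Preliminaries

Let $P_s$ be the empirical measure of $s$ i.i.d. draws $z_i$ from $P$. We use two published concentration inequalities.

**Lemma 1** ([23, Theorem 2.1] with $\alpha=1$)**.** *Suppose every $f\in\mathcal F$ takes values in $[0,b]$ and has variance at most $v$. For $t>0$, with probability at least $1-2e^{-t}$,*

$$\sup_f|P_sf-Pf|\le4\,\mathbb E\sup_f\frac1s\sum_i\zeta_if(z_i)+\sqrt{\frac{2vt}s}+\frac{4bt}{3s}.$$

**Lemma 2** ([24, Theorem 5.1] with Sauer's lemma)**.** *Let $\mathcal F$ be $\{0,1\}$-valued with VC dimension $d$. With probability at least $1-2\delta'$, every $f\in\mathcal F$ satisfies*

$$|P_sf-Pf|\le e_s\sqrt{\max\{P_sf,Pf\}},\qquad e_s=2\sqrt{\frac{d\log(2s+1)+\log(4/\delta')}s}.$$

*In particular, $|\sqrt{P_sf}-\sqrt{Pf}|\le e_s$.*

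### A.2 A Useful Lemma

Put $R(s)=s\,\mathfrak R_s(\mathcal F)$ and $R(0)=0$. The function $R$ is subadditive, and it is nondecreasing by Jensen's inequality. Hence

$$R(s')\le(1+s'/s)R(s).\tag{5}$$

In particular, $\mathfrak R_n\le2\mathfrak R_s$ for $s\le n$.

**Lemma 3 (Weights as repetitions).** *For any finitely many points $z_i$, weights $a_i\ge0$, and integer $s\ge1$,*

$$\mathbb E\sup_{f\in\mathcal F}\sum_i\zeta_ia_if(z_i)\le\sqrt2\Big(1+\frac1s\sum_i(a_i+a_i^2)\Big)R(s).$$

*Proof.* Form a sample with $n_i$ copies of $z_i$. If $a_i\ge1$, take $n_i=\lceil a_i^2\rceil$. Otherwise take $n_i\sim\mathrm{Bernoulli}(a_i)$, independently. In both cases $\mathbb En_i\le a_i+a_i^2$.

Give each copy an independent sign, and let $S_i$ be the sum of the signs at $z_i$. The $S_i$ are independent and symmetric. They satisfy $\mathbb E|S_i|\ge a_i/\sqrt2$. In the first case this is Khinchin's inequality $\mathbb E|S_i|\ge\sqrt{n_i/2}$ [25], and in the second case $\mathbb E|S_i|=a_i$.

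The function $\Psi(c)=\mathbb E\sup_f\sum_i\zeta_ic_if(z_i)$ is convex, positively homogeneous and even in each coordinate. It is therefore nondecreasing in each coordinate on $c\ge0$. Jensen's inequality gives

$$\frac{\Psi(a)}{\sqrt2}\le\Psi\big((\mathbb E|S_i|)_i\big)\le\mathbb E\Psi\big((|S_i|)_i\big)=\mathbb E\sup_f\sum_iS_if(z_i)\le\mathbb ER\Big(\sum_in_i\Big).$$

Now apply (5). ∎

### A.3 Proof of Theorem 1

**Overview.** We construct one element of $\mathcal V$ close to $q_m$, using densities and labels that the client does not know. The client's minimizer fits its data at least as well as this element.

**Main Analysis.** Fix $m$, and write $q=q_m$, $\kappa=\kappa(q)$ and $s=s_m$. Then $\kappa\le N/s$. Let $t\ge1$. We show that, with probability at least $1-6e^{-t}$,

$$\|\nu_m-\hat\mu_m\|_{\mathcal G}+\|\hat\mu_m-\mu_m\|_{\mathcal G}\le\|q-\mu_m\|_{\mathcal G}+C\xi,\qquad\xi=\mathfrak R_s+\sqrt{t/s}.\tag{6}$$

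The left side is at most $2$, so we may assume $t\le s$.

*Step 1: weight the public sample.* Let $r=dq^X/d\mu_{\rm aux}$, $b=N/\sqrt{st}$ and $\tilde r=\min\{r,b\}$. For the analysis only, draw independent labels $y_i\sim q(\cdot\mid x_i)$, extending the conditional law arbitrarily where it is undefined. Set

$$\tilde\nu=\frac1N\sum_i\tilde r(x_i)\,\delta_{(x_i,y_i)}.$$

For any $f$ with values in $[0,1]$,

$$|\mathbb E\tilde\nu f-qf|\le\int(r-b)_+\,d\mu_{\rm aux}\le\kappa/b\le\sqrt{t/s}.$$

Condition on the pairs $(x_i,y_i)$ and apply Lemma 3 with $a_i=s\tilde r(x_i)/N$. Since $\mathbb E\sum_i(a_i+a_i^2)\le s+s^2\kappa/N\le2s$, we obtain

$$\mathbb E\sup_g\frac1N\sum_i\zeta_i\tilde r(x_i)\ell_g(x_i,y_i)\le3\sqrt2\,\mathfrak R_s .$$

Apply Lemma 1, with sample size $N$, to the class $\{\tilde r\ell_g\}$ and to the single function $\tilde r$. These functions have range in $[0,b]$ and variance at most $\kappa$. We have $\kappa t/N\le t/s$ and $bt/N=\sqrt{t/s}$. So, with probability at least $1-4e^{-t}$,

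$$\|\tilde\nu-q\|_{\mathcal G}\le C\xi\qquad\text{and}\qquad|Z-1|\le C\xi,$$

where $Z$ is the total mass of $\tilde\nu$.

*Step 2: normalize and subsample.* Write $\tilde\nu=Z\nu'$, where $\nu'$ is a probability measure on labeled public inputs, chosen arbitrarily if $Z=0$. Then $\|\nu'-\tilde\nu\|_{\mathcal G}\le|Z-1|$.

Apply Lemma 1 with confidence parameter $2$ to $n$ draws from $\nu'$. Since $2e^{-2}<1$, some $\nu''\in\mathcal V$ satisfies

$$\|\nu''-\nu'\|_{\mathcal G}\le4\mathfrak R_n+5/\sqrt n\le C\xi.$$

Thus $\|\nu''-q\|_{\mathcal G}\le C\xi$ on the event of Step 1.

*Step 3: use minimality.* Lemma 1 gives $\|\hat\mu_m-\mu_m\|_{\mathcal G}\le C\xi$ with probability at least $1-2e^{-t}$. By (Client Obj),

$$\|\nu_m-\hat\mu_m\|_{\mathcal G}\le\|\nu''-q\|_{\mathcal G}+\|q-\mu_m\|_{\mathcal G}+\|\mu_m-\hat\mu_m\|_{\mathcal G}.$$

This proves (6).

*Step 4: aggregate.* Take $t=\log(6M/\delta)$ and a union bound over clients to obtain (2). Both parts of (3) follow from the deterministic inequalities

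$$\|\nu-\mu\|_{\mathcal G}\le\Gamma+\frac1M\sum_m\|\nu_m-\mu_m\|_{\mathcal G},\qquad L_\mu(\hat g)-\mathrm{OPT}\le2\|\nu-\mu\|_{\mathcal G}.\tag{7}$$

Integrating the tail bound (6) gives

$$\mathbb E\|\nu_m-\mu_m\|_{\mathcal G}\le\|q_m-\mu_m\|_{\mathcal G}+C\big(\mathfrak R_{s_m}+s_m^{-1/2}\big).\tag{8}$$

Together with (7), this proves the statement in expectation.

*Step 5: the number of classes.* Fix $s$ labeled points, of which $n_j$ have label $j$. For each $j$ with $n_j>0$, apply Lemma 3 to $\mathcal G|_j$ on those points, with all weights equal to $\sqrt{s/n_j}\ge1$. Here $\sum_i(a_i+a_i^2)\le2s$, so

$$\mathbb E\sup_g\sum_{i:y_i=j}\zeta_ig(x_i)_j\le3\sqrt{2sn_j}\;\mathfrak R_s(\mathcal G|_j).$$

Sum over $j$, use $\sum_j\sqrt{n_j}\le\sqrt{ks}$, and divide by $s$. Replacing $g(x)_y$ by $1-g(x)_y$ leaves the Rademacher complexity unchanged, so (4) follows. ∎

### A.4 Proofs of Corollaries 1 and 2

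*Proof of Corollary 1.* A misclassified point has $g(x)_y\le1/2$, which gives the first inequality.

For probability vectors $u,u'$ and any label $y$,

$$|u_y-u'_y|\le\tfrac12\|u-u'\|_1\le(1-u_y)+(1-u'_y).$$

Fix $g'\in\mathcal G$. These bounds, the triangle inequality and convexity give

$$\begin{aligned}L_\nu(g)-L_\nu(g')&\le\tfrac12\Phi_w(g)+\tfrac12\sum_iw(i)\|h_w(i)-g'(x_i)\|_1\\&\le\tfrac12\Phi_w(g)+\frac1{2M}\sum_{m,i}w_m(i)\|h_m(x_i)-g'(x_i)\|_1\\&\le\tfrac12\Phi_w(g)+\frac1M\sum_mL_{\nu_m}(h_m)+L_\nu(g').\end{aligned}$$

By (2), $L_{\nu_m}(h_m)\le\mathrm{ERR}(\mathbb D_m,h_m)+\varepsilon_m$ and $L_\nu(g')\le L_{\bar\mu}(g')+\bar\varepsilon$. By (3), $L_\mu(g)\le L_\nu(g)+\Gamma+\bar\varepsilon$. Combine these, take the infimum over $g'$, and multiply by $2$. ∎

*Proof of Corollary 2.* Taking $q_m=\mu_m$ in (8) gives

$$\mathbb E\|\nu_m-\mu_m\|_{\mathcal G}\le C\sqrt{d/n}+C\sqrt{\kappa(\mu_m)d/N}.$$

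This also holds when $\kappa(\mu_m)>N$, because the left side is at most $1$. The first bound follows from (7) and Jensen's inequality.

For the second bound we may assume $N\ge M+1$. Let $f_m$ and $f_0$ be densities of $\mu_m^X$ and $\mu_{\rm aux}$ with respect to a common measure, and set $\eta_m=\int(f_m-Mf_0)_+$. Give $q_m$ the input density $\min\{f_m,Mf_0\}+\eta_mf_0$ and the conditional label law of $\mu_m$. Then $\kappa(q_m)\le M+1$ and $\|q_m-\mu_m\|_{\mathcal G}\le\eta_m$. Pointwise,

$$\sum_m(f_m-Mf_0)_+\le\Big(\sum_mf_m-Mf_0\Big)_+ .$$

Hence $\frac1M\sum_m\eta_m\le\mathbb{TV}(\mu^X,\mu_{\rm aux})$. Apply (7) and (8). ∎

### A.5 Proof of Theorem 2

Put $\delta'=\delta/(5M)$. We may assume $\tau\le1/4$, which implies $e^{-s/4}\le\delta'$.

Fix $m$. For the analysis, accept each $x_i$ independently with probability $\rho^{-1}(d\mu_m^X/d\mu_{\rm aux})(x_i)$, and label it from $\mu_m(\cdot\mid x_i)$. The number accepted is binomial with mean $N/\rho\ge2s$. By Chernoff's bound, it is at least $s$ except with probability $e^{-s/4}$. Given this event, the first $s$ accepted pairs are i.i.d. from $\mu_m$, and their empirical measure $\nu'$ lies in $\mathcal V$.

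Apply Lemma 2 to $\nu'$ and to $\hat\mu_m$, noting that $e_n\le e_s=2\sqrt\tau$. With probability at least $1-5\delta'$, minimality gives

$$\mathrm{dist}(\nu_m,\mu_m)\le\mathrm{dist}(\nu',\mu_m)+2\,\mathrm{dist}(\hat\mu_m,\mu_m)\le6\sqrt\tau.$$

Take a union bound over $m$. For every $g$, the triangle inequality in $\mathbb R^M$ yields

$$\Big|\sqrt{L_\nu(g)}-\sqrt{L_\mu(g)}\Big|\le\Big(\frac1M\sum_m\mathrm{dist}(\nu_m,\mu_m)^2\Big)^{1/2}\le6\sqrt\tau .$$

Since $\hat g$ minimizes $L_\nu$, we conclude that $\sqrt{L_\mu(\hat g)}\le\sqrt{\mathrm{OPT}}+12\sqrt\tau$. ∎

## B. Optimality Analysis

**Proof Outline.** Within each group of clients, the correlations between inputs and labels cancel in every coordinate except a hidden one. The law of the public data does not depend on which coordinate is hidden. The public data do, however, tell a client which correlations to expect. We show that this help is insufficient when each group receives few public inputs. We first prove the bound without covariate shift, and we add that property at the end.

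### B.1 Construction and Additional Notation

Use labels $\pm1$ and let $D=2^d$. An input is either a special point $\circ$ or an *active* input $(b,x)$, with $b\in\mathbb N$ and $x\in\{\pm1\}^D$. Let $\mathcal G=\{g_1,\dots,g_D\}$, where $g_j(\circ)=1$ and $g_j(b,x)=x_j$. This class has VC dimension $d$.

Split the clients into $J$ groups of equal size, and let $b(m)$ be the group of client $m$. In each group, half of the clients have sign $\sigma_m=1$ and half have $\sigma_m=-1$. Set

$$\gamma=\tfrac18\min\Big\{1,\sqrt{d/(ps)}\Big\},\qquad\text{so that}\quad ps\gamma^2\le d/64 .$$

**Client distributions.** An array $v\in[-\frac12,\frac12]^{M\times D}$ defines $\mu_m$ as follows. With probability $1-p$, output $(\circ,1)$. Otherwise draw a uniform sign $z$ and independent signs $u_j$ with means $v_{mj}$, and output the input $(b(m),zu)$ with label $\sigma_mz$.

**Prior.** Draw $a\in\mathbb R^{J\times D}$ with independent entries uniform on the grid

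$$\mathcal A=\{i\gamma/n:\ i=-2n,\dots,2n\}.$$

Independently, draw $\theta$ uniformly from $[D]$. Put $t_{bj}=\gamma\,\mathbf 1[|a_{bj}|\le\gamma]$, so that $\mathbb Et_{bj}\ge\gamma/2$. The *null* and *planted* arrays are

$$v^0(a)_{mj}=a_{b(m)j},\qquad v^\theta(a)_{mj}=a_{b(m)j}+\sigma_mt_{b(m)j}\,\mathbf 1[j=\theta].$$

The instance uses $v^\theta(a)$, the target $\mu=\bar\mu$, and $\mu_{\rm aux}=\beta\mu^X+(1-\beta)\delta_\circ$. Each of the $2J$ client types has weight $1/(2J)$ in $\mu$, so $\beta\mu_m^X\le2J\mu_{\rm aux}$. Also $\mathbb{TV}(\mu^X,\mu_{\rm aux})=(1-\beta)p$.

**The target.** Condition on an active example from group $b$ under $\mu$. Then $y$ and $z$ are independent uniform signs, and

$$\Pr(x\mid y,z)=\frac{1+za_{b\theta}x_\theta+t_{b\theta}\,yx_\theta}2\prod_{j\ne\theta}\frac{1+za_{bj}x_j}2.\tag{9}$$

Averaging over $y$ removes the planted term. Thus $x$ has the law $Q_b$ of $zu$, where the $u_j$ are independent with means $a_{bj}$. This law does not depend on $\theta$.

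**The public sample.** We may therefore generate $\mathbb D_{\rm aux}$ from a record $W$ of $N$ independent draws. Each draw belongs to group $b$ with probability $q=\beta p/J$, for each $b\in[J]$, and is $\circ$ otherwise. For a draw in group $b$, the record contains $(b,z,u)$, distributed as in the definition of $Q_b$. Denote the law of $W$ by $P_a$.

**Transcripts.** We bound the average risk under the prior, so it suffices to treat deterministic protocols. For fixed $W$, let $T_W(v)$ be the law of the transcript $\Pi$ when the private data follow $v$. The datasets that produce a given transcript form a product set. Hence

$$T_W(v)(\pi)=\prod_m\phi_m(\pi,W,v_m)\tag{10}$$

for nonnegative functions $\phi_m$, where $v_m$ is row $m$ of $v$.

### B.2 Supporting Lemmas

The first lemma records two standard consequences of (10). The second of them is a form of the Z-lemma of [19].

**Lemma 4.** *Fix $W$ and arrays $v,v'$. Let $v^{[m]}$ be $v$ with row $m$ replaced by $v'_m$. Then*

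*(a) $\mathbb{TV}(T_W(v),T_W(v'))\le\sum_m\mathbb{TV}(T_W(v),T_W(v^{[m]}))$;*

*(b) $\mathbb{TV}(T_W(v),T_W(v^{[m]}))\le2\sqrt{\mathbb{TV}(T_W(v),T_W(v'))}$.*

*Proof.* (a) On the support of $T_W(v)$, let $r_m=T_W(v^{[m]})/T_W(v)$. By (10), $T_W(v')/T_W(v)=\prod_mr_m$. Now use $\mathbb{TV}(P,Q)=\mathbb E_P(1-Q/P)_+$ and $(1-\prod_mr_m)_+\le\sum_m(1-r_m)_+$.

(b) Let $\phi,\phi'$ be the factors of client $m$ under $v,v'$. Let $\psi,\psi'$ be the products of the remaining factors. All four products $\phi\psi,\phi'\psi,\phi\psi',\phi'\psi'$ are transcript laws. Write $A(P,Q)=\sum_\pi\sqrt{P(\pi)Q(\pi)}\le1$. Since $\psi+\psi'\ge2\sqrt{\psi\psi'}$,

$$A(\phi\psi,\phi'\psi)+A(\phi\psi',\phi'\psi')\ge2A(\phi\psi,\phi'\psi').$$

Hence $1-A(\phi\psi,\phi'\psi)\le2(1-A(\phi\psi,\phi'\psi'))$. Conclude with the standard bounds $1-A\le\mathbb{TV}\le\sqrt{2(1-A)}$. ∎

Next consider the *null experiment*: $a$ follows the prior, $W\sim P_a$, and the private data follow $v^0(a)$. Let $\omega$ record which private examples are active, together with their signs $z$. Let $Z_{mj}$ list the values of $u_j$ in the active examples of client $m$.

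Given $(a,W,\omega)$, all the $Z_{mj}$ are independent. Superadditivity of mutual information for independent variables gives, in nats,

$$\sum_jI_j\le H(\Pi\mid a,W,\omega)\le B,\qquad I_j:=\sum_mI(Z_{mj};\Pi\mid a,W,\omega).\tag{11}$$

Let $\mathbf e_{mj}$ be the array with a single $1$ in position $(m,j)$.

**Lemma 5 (Changing one client).** *Fix $m$ and $j$. Let $h$ be a function of $a$ with $|h|\le h_0\le\gamma$. Then*

$$\mathbb E_{a,W}\,\mathbb{TV}\big(T_W(v^0(a)),\,T_W(v^0(a)+h\,\mathbf e_{mj})\big)\le e^{nph_0^2}\,I_j^{1/4}.$$

*Proof.* Given $(a,W,\omega)$, let $\Lambda$ be the likelihood ratio of the changed law of $Z_{mj}$ to its null law. The $\chi^2$-divergence of a sign with mean $c+h$ from a sign with mean $c$ is $h^2/(1-c^2)$. Each example is active with probability $p$, so

$$\mathbb E\Lambda^2\le(1+2ph_0^2)^n\le e^{2nph_0^2}.$$

Let $P(\xi,\pi)$ be the null law of $(Z_{mj},\Pi)$ given $(a,W,\omega)$. The changed transcript law is $\sum_\xi\Lambda(\xi)P(\xi,\pi)$. The null transcript law equals $\sum_\xi\Lambda(\xi)P(\xi)P(\pi)$. By convexity of total variation, the quantity to be bounded is at most

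$$\tfrac12\,\mathbb E\sum_{\xi,\pi}\Lambda(\xi)\,|P(\xi,\pi)-P(\xi)P(\pi)|.$$

By Cauchy–Schwarz, this is at most

$$\tfrac12\Big(\mathbb E\sum_{\xi,\pi}\Lambda(\xi)^2\big[P(\xi,\pi)+P(\xi)P(\pi)\big]\Big)^{1/2}\Big(\mathbb E\sum_{\xi,\pi}|P(\xi,\pi)-P(\xi)P(\pi)|\Big)^{1/2}.$$

The first expectation equals $2\,\mathbb E\Lambda^2$. The second is at most $\sqrt{2I_j}$, by Pinsker's and Jensen's inequalities. The claim follows. ∎

Lemma 5 alone suffices when local samples are small. The next lemma also handles large local samples, provided that public data are scarce.

**Lemma 6 (The planted coordinate stays hidden).**

$$\Delta:=\mathbb E_{\theta,a,W}\,\mathbb{TV}\big(T_W(v^0(a)),T_W(v^\theta(a))\big)\le3M^2n\,e^{ps\gamma^2}(B/D)^{1/16}\le\tfrac18 .$$

*Proof.* Define

$$\Delta_{mj}=\mathbb E_{a,W}\,\mathbb{TV}\big(T_W(v^0(a)),\,T_W(v^0(a)+\sigma_mt_{b(m)j}\,\mathbf e_{mj})\big).$$

Lemma 4(a) gives $\Delta\le\frac1D\sum_{m,j}\Delta_{mj}$. Lemma 5 gives

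$$\Delta_{mj}\le e^{np\gamma^2}I_j^{1/4}.\tag{12}$$

We derive a second bound whose exponent does not involve $n$. Fix $m$ and $j$, put $b=b(m)$, and let $E=\{|a_{bj}|\le\gamma\}$. Let $a^{(i)}$ be $a$ with $\sigma_mi\gamma/n$ added to entry $(b,j)$. On $E$, all of $a^{(0)},\dots,a^{(n)}$ have entries in $\mathcal A$.

*One small step for the whole group.* Define

$$F(a,W)=\mathbb{TV}\big(T_W(v^0(a)),T_W(v^0(a^{(1)}))\big)$$

if $a^{(1)}$ has entries in $\mathcal A$, and $F(a,W)=0$ otherwise. Apply Lemma 4(a), and then Lemma 5 with $h_0=\gamma/n$ to each client of group $b$. This gives

$$\mathbb EF\le Me^{p\gamma^2/n}I_j^{1/4}\le2MI_j^{1/4}.$$

*Change of measure on the public sample.* On $E$ and for $0\le i<n$, the $\chi^2$ computation of Lemma 5 gives

$$\mathbb E_{W\sim P_{a^{(i)}}}\Big(\frac{P_a(W)}{P_{a^{(i)}}(W)}\Big)^2\le(1+2q\gamma^2)^N\le e^{2qN\gamma^2}.$$

The prior is uniform, and $a\mapsto a^{(i)}$ maps $E$ injectively into its support. Using Cauchy–Schwarz and $F^2\le F$,

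$$\mathbb E_a\Big[\mathbf 1_E\,\mathbb E_{W\sim P_a}F(a^{(i)},W)\Big]\le e^{qN\gamma^2}\Big(\mathbb E_a\Big[\mathbf 1_E\,\mathbb E_{W\sim P_{a^{(i)}}}F(a^{(i)},W)^2\Big]\Big)^{1/2}\le e^{qN\gamma^2}\sqrt{\mathbb EF}.$$

Sum over $i=0,\dots,n-1$. The triangle inequality yields

$$\mathbb E_{a,W}\Big[\mathbf 1_E\,\mathbb{TV}\big(T_W(v^0(a)),T_W(v^0(a^{(n)}))\big)\Big]\le n\,e^{qN\gamma^2}\sqrt{2M}\,I_j^{1/8}.$$

*Return to one client.* On $E$, row $m$ of $v^0(a^{(n)})$ equals row $m$ of $v^0(a)+\sigma_mt_{bj}\,\mathbf e_{mj}$. Off $E$, we have $t_{bj}=0$. Lemma 4(b) and Jensen's inequality therefore give

$$\Delta_{mj}\le2\sqrt n\,(2M)^{1/4}e^{qN\gamma^2/2}I_j^{1/16}.\tag{13}$$

*Combining the bounds.* Note that $\min\{np,qN/2\}=ps$. Use (12) if $np\le qN/2$, and (13) otherwise. By (11) and concavity, $\frac1D\sum_jI_j^c\le(B/D)^c$ for $0<c\le1$. Summing over $m$ and using $B\le D$ proves the first inequality of the lemma.

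Finally, $M,n,B\le2^{d/100}$ and $ps\gamma^2\le d/64$. The bound is thus at most

$$3\exp\Big(d\Big[\frac{49\ln2}{1600}+\frac1{64}-\frac{\ln2}{16}\Big]\Big)\le3e^{-0.0064d}\le\frac18\qquad\text{for }d\ge500.\qquad∎$$

### B.3 Completing the Proof of Theorem 3

**From transcripts to risk.** Represent the output by its mean predicted sign $f\in[-1,1]$, so that its loss is $(1-yf)/2$. Define

$$\partial_jf(b,x)=\frac{f(b,x^{j\to1})-f(b,x^{j\to-1})}2,\qquad c_{bj}=\mathbb E_{x\sim Q_b}\,\partial_jf(b,x)\in[-1,1],$$

where $x^{j\to\pm1}$ is $x$ with coordinate $j$ set to $\pm1$.

By (9), an active example from group $b$ satisfies $\mathbb E[yf]=t_{b\theta}c_{b\theta}$ and $\mathbb E[yg_\theta]=t_{b\theta}$. The classifier $g_\theta$ is correct at $\circ$. Hence $\mathrm{OPT}\le L_\mu(g_\theta)\le p/2$, and

$$L_\mu(f)-L_\mu(g_\theta)\ge\frac p{2J}\sum_{b=1}^Jt_{b\theta}(1-c_{b\theta}).\tag{14}$$

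Under $Q_b$ and given $z$, the functions $(x_j-za_{bj})/\sqrt{1-a_{bj}^2}$ are orthonormal. The inner product of $f(b,\cdot)$ with the $j$th function is $\sqrt{1-a_{bj}^2}\;\mathbb E[\partial_jf\mid z]$. Bessel's inequality, followed by Jensen's inequality over $z$, gives $\sum_j(1-a_{bj}^2)c_{bj}^2\le1$. Since $|a_{bj}|\le1/4$, every predictor satisfies

$$\frac1D\sum_j|c_{bj}|\le\frac2{\sqrt D}.$$

Let $S=\frac1J\sum_b|c_{b\theta}|$. This is a $[0,1]$-valued function of $(\theta,a,W,\Pi)$. In the null experiment, $\theta$ is independent of $(a,W,\Pi)$, so $\mathbb ES\le2/\sqrt D$. The triple $(\theta,a,W)$ has the same law in the planted experiment, so there $\mathbb ES\le2/\sqrt D+\Delta$. By (14) and Lemma 6,

$$\mathbb E\big[L_\mu(f)-L_\mu(g_\theta)\big]\ge\frac{p\gamma}2\Big(\frac12-\frac2{\sqrt D}-\frac18\Big)\ge\frac{p\gamma}6.\tag{15}$$

Averaging over coins extends (15) to randomized protocols.

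**Enforcing covariate shift.** Extend each active input by a tag in $\mathbb N\times\{\pm1\}$, which the classifiers in $\mathcal G$ ignore. Fix a large integer $K$, and add to the prior an independent uniform vector $\chi\in\{\pm1\}^K$. An active example of client $m$ receives the tag $(i,\sigma_m\chi_i)$, where $i$ is uniform on $[K]$. Define $\mu$ and $\mu_{\rm aux}$ from the tagged clients by the same formulas as before.

Clients of different types now have disjoint active supports. Clients of the same type have identical distributions, and all clients label $\circ$ with $1$. So there is one common conditional law of the label. The coverage bound, the total variation distance and $L_\mu(g_\theta)$ are unchanged.

Consider the $Mn$ private examples, the $N$ public inputs and one test example. Their tag indices are distinct except with probability at most $\epsilon_K=(Mn+N+1)^2/K$. Given distinct indices, the tag signs are independent and uniform, and they are independent of $\theta$, $a$ and the untagged data. The experiment is therefore within total variation $\epsilon_K$ of one in which all tags are independent noise.

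In that experiment the training tags act as random coins, and the test tag can be averaged into $f$. So (15) applies to it. Losses lie in $[0,1]$, and hence in the tagged experiment

$$\mathbb E\big[L_\mu(f)-\mathrm{OPT}\big]\ge\frac{p\gamma}6-\epsilon_K\ge\frac{p\gamma}8=\frac1{64}\min\Big\{p,\sqrt{\frac{pd}s}\Big\}$$

for $K$ large enough. Some instance in the support of the prior has at least this expected excess risk. ∎

### B.4 Proof of Corollary 3

MatchKD uses at most $Mn\lceil\log_2(2N+1)\rceil\le B$ bits, so Corollary 2 gives both upper bounds. The condition on $B$ also implies $M,n\le2^{d/100}$, so Theorem 3 applies.

For (a), take $p=1$, $J=1$ and $\beta=2/\kappa$. Then $\mu_m^X\le\kappa\mu_{\rm aux}$, which implies $\bar\kappa\le\kappa$, and $s=\min\{n,N/\kappa\}$.

For (b), first take $p=1$, $J=M/2$ and $\beta=1$. Then $\mu_{\rm aux}=\mu^X$ and $s=\min\{n,N/M\}$. If $\eta>0$, also take $p=\eta$ and $\beta=0$, which gives the lower bound $\eta/64$. The larger of these two lower bounds has the stated order. ∎
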